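\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\top}

\title{Optimal Penalty Schedules for Splitting\\ Symmetric Nonnegative Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\IEEEtitleabstractindextext{%
\begin{abstract}
Symmetric Nonnegative Matrix Factorization (NMF) is often computed by duplicating the factor, penalizing the difference of the two copies, and minimizing over them in turn. Existing theory explains when the penalty is large enough for the copies to agree. We ask how much speed can be gained by varying the penalty from step to step, and we determine the answer up to constant factors. Near a regular minimizer with condition number $\kappa$, the worst-case number of steps per digit of accuracy is at least of order $\kappa$ with the penalty certified by Li, Zhu, Li and Liu. It is of order $\sqrt{\kappa}$ with the best constant penalty, and of order $\log\kappa$ when the penalty is repeatedly doubled and reset. No schedule, adaptive or not, improves on the last bound. The analysis allows active constraints and a nonzero residual, and with a simple safeguard the doubling schedule converges to a critical point from every initialization.
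\end{abstract}
\begin{IEEEkeywords}
Symmetric nonnegative matrix factorization, alternating minimization, penalty schedule, condition number, lower bound.
\end{IEEEkeywords}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

Given a symmetric matrix $X\in\R^{n\times n}$ and a rank $r$, symmetric Nonnegative Matrix Factorization (NMF) is the problem
\begin{equation}\label{eq:snmf}
\min_{U\in\R^{n\times r},\ U\ge 0}\ f(U)=\tfrac12\|X-UU^\T\|_F^2 .
\end{equation}
It is a standard model for graph clustering \cite{kuang}. To make the fast alternating solvers of general NMF available, one replaces $f$ by
\[
g_\lambda(U,V)=\tfrac12\|X-UV^\T\|_F^2+\tfrac\lambda2\|U-V\|_F^2,\qquad \lambda>0,
\]
and minimizes over $U\ge0$ and $V\ge0$ in turn \cite{kuang,zhu,li}. This method is called Symmetric Alternating Nonnegative Least Squares (SymANLS). Since $g_\lambda(U,V)=g_\lambda(V,U)$, its two updates are the same map. We therefore list both factors in a single sequence,
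\begin{equation}\label{eq:step}
U_{k+1}=\Phi_{\lambda_k}(U_k),\qquad \Phi_\lambda(U)=\arg\min_{V\ge0}g_\lambda(U,V).
\end{equation}
We call \eqref{eq:step} a \emph{step} and $\{\lambda_k\}$ a \emph{schedule}. Two steps form one iteration of \cite[Algorithm 1]{li}.

Li, Zhu, Li and Liu \cite{li} proved convergence to a critical point of \eqref{eq:snmf}, at a rate that is at least sublinear, for every constant penalty
\begin{equation}\label{eq:cert}
\lambda>\overline\lambda=\tfrac12\big(\|X\|_2+\|X-U_0U_0^\T\|_F-\sigma_n(X)\big),
\end{equation}
where $\sigma_i$ denotes the $i$-th largest eigenvalue. Their experiments use a varying penalty instead. It starts from a tiny value and is updated from the current pair of factors by
\begin{equation}\label{eq:adaptive}
\lambda\leftarrow\lambda\cdot\frac{\|U\|_F^2+\|V\|_F^2}{2\langle U,V\rangle}.
\end{equation}
They found this much faster than the rule $\lambda\leftarrow1.01\lambda$ of \cite{kuang}, although the two algorithms differ in nothing else. This raises the question of the present paper: \emph{how fast can the splitting be made by the choice of schedule alone?}

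\subsection{Main Contributions}

Our rates involve two parameters of a local minimizer $U^\star$ (Definition~\ref{def:regular}). The first, $\kappa$, is essentially the condition number of $U^{\star\T}U^\star$. It is large, for instance, when clusters have very different weights. The second, $\gamma$, is the fraction of the error in $f$ that one lightly penalized least squares solve removes when the two factors may differ. The worst-case number of steps needed to reduce the error by a factor $\varepsilon$ is $\log(1/\varepsilon)$ times the following quantity.
\begin{center}
\begin{tabular}{l|l}
\hline
Penalties satisfying \eqref{eq:cert} & $\Omega(\kappa/\gamma)$\\
The adaptive rule \eqref{eq:adaptive} & $\Omega(1/\gamma+\sqrt{\kappa/\gamma})$\\
The best constant penalty & $\Theta(1/\gamma+\sqrt{\kappa/\gamma})$\\
The best schedule & $\Theta(1/\gamma+\log\kappa)$\\
\hline
\end{tabular}
\end{center}
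\begin{itemize}
\item We show that doubling the penalty until it reaches $\|U\|_2^2$ converts two thirds of the decrease of the split objective into a decrease of $f$ (Theorem~\ref{thm:doubling}). This needs no convexity and no information about the active constraints.
\item We build a periodic schedule on this fact. It converges from every initialization and attains the last rate in the table without knowledge of $\gamma$. The same analysis gives the rate of the best constant penalty (Theorem~\ref{thm:main}). For exact factorizations with positive or orthogonal factors, $\gamma$ can be taken to be $1/48$ (Proposition~\ref{prop:regular}), so the gain over \eqref{eq:cert} is exponential.
\item We prove all four lower bounds on one explicit family of instances (Theorem~\ref{thm:lower}). The last bound holds even for schedules chosen with full knowledge of the data and the solution.
\end{itemize}

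\subsection{Related Work}

The penalized splitting was proposed in \cite{kuang}, and its exactness for a finite penalty was proved in \cite{zhu,li}. Exactness and convergence have since been extended to general regularizers and measurements \cite{yang}, to masked data \cite{masked}, and to general losses with sharper spectral conditions \cite{hu}. The rates in \cite{li,yang} are stated through a Kurdyka--{\L}ojasiewicz (KL) exponent. To our knowledge, this literature contains neither a sharp dependence of the rate on the conditioning nor a proof that a varying penalty outperforms every constant one.

Parameter cycling is classical in the Alternating Direction Implicit (ADI) method for linear systems \cite{pr,wachspress}. For commuting operators, one shift gives $\sqrt\kappa$ and a geometric cycle of shifts gives $\log\kappa$. This is the model for our schedule. The classical proof diagonalizes the iteration, which is not possible for the nonlinear, nonsmooth maps $\Phi_\lambda$, so we use a Lyapunov function instead. The averaging argument in our lower bound adapts Newman's argument for rational approximation \cite{newman}. A question of the same kind for the stepsizes of gradient descent was studied in \cite{silver}.

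For unconstrained factorization, damped preconditioned gradient methods have local rates independent of $\kappa$ \cite{tong,precgd}. They are not of the form \eqref{eq:step}; Remark~\ref{rem:average} explains the relation. Expanding the split objective about the midpoint of the factors, and transferring stationarity to that midpoint, are devices used in \cite{hu,han}. Lemmas~\ref{lem:identities} and~\ref{lem:midpoint} use them in a form whose constants do not involve $\kappa$.

\section{Converting Split Descent into Symmetric Descent}

\subsection{Notations}

We write $R_U=UU^\T-X$, so that $\nabla f(U)=2R_UU$. When the penalty $\lambda$ is clear from the context, we put
\[
\|Y\|_U^2=\|YU^\T\|_F^2+\lambda\|Y\|_F^2 .
\]
Then $g_\lambda(U,U+Y)=f(U)+\langle R_UU,Y\rangle+\frac12\|Y\|_U^2$. The decrease of the split objective in one step from the pair $(U,U)$ is therefore
\begin{equation}\label{eq:phi}
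\phi_\lambda(U):=f(U)-g_\lambda(U,\Phi_\lambda(U))
=\max_{U+Y\ge0}\Big\{-\langle R_UU,Y\rangle-\tfrac12\|Y\|_U^2\Big\}.
\end{equation}
To a step from $U\ge0$ to $V=\Phi_\lambda(U)$ we attach
\[
D=V-U,\qquad S=\tfrac12(U+V),\qquad K=\tfrac12(UV^\T-VU^\T),\qquad d=f(U)-f(V).
\]
Let $A=R_UU+D(U^\T U+\lambda I)$ be the gradient of $g_\lambda(U,\cdot)$ at $V$. The optimality of $V$ means that
\begin{equation}\label{eq:vi}
\langle A,Z-V\rangle\ge0\quad\text{for all }Z\ge0 .
\end{equation}
In particular,
\begin{equation}\label{eq:s}
s:=\langle A,U-V\rangle=-\langle R_UU,D\rangle-\|D\|_U^2\ \ge\ 0 .
\end{equation}
Along a sequence \eqref{eq:step}, a subscript $k$ refers to the step from $U_k$ to $U_{k+1}$. We also write $f_k=f(U_k)$ and $F_k=g_{\lambda_k}(U_k,U_{k+1})$.

\subsection{Doubling the Penalty Recovers the Split Decrease}

A scalar example shows what a schedule has to do. Let $n=r=1$, $X=x>0$ and $u>0$. A step maps $u$ to $v=u(x+\lambda)/(u^2+\lambda)$. Factoring $v\mp\sqrt x$ gives
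\begin{equation}\label{eq:scalar}
\frac{v-\sqrt x}{v+\sqrt x}=\frac{\lambda-u\sqrt x}{\lambda+u\sqrt x}\cdot\frac{u-\sqrt x}{u+\sqrt x}.
\end{equation}
Near the solution, a penalty far above $x$ barely moves the iterate. A penalty far below $x$ makes $g_\lambda$ small, but it flips the sign of the error and leaves $f$ almost unchanged. Only penalties comparable to $x$ reduce $f$ substantially. For a matrix, this suggests visiting every scale of the spectrum.

The following identities take the place of \eqref{eq:scalar} in the general case.

\begin{lem}\label{lem:identities}
For any step, with $E=DU^\T$ and $P=DD^\T$,
\begin{align}
\phi_\lambda(U)&=s+\tfrac12\|D\|_U^2,\label{eq:id1}\\
d&=2s+2\|K\|_F^2+2\lambda\|D\|_F^2-\langle R_V,P\rangle+\tfrac12\|P\|_F^2,\label{eq:id2}\\
g_\lambda(U,V)-f(S)&=\tfrac14(d-2s)+\tfrac14\langle E,P\rangle+\tfrac3{32}\|P\|_F^2 .\label{eq:id3}
\end{align}
\end{lem}

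\begin{proof}
The maximum in \eqref{eq:phi} is attained at $Y=D$, so \eqref{eq:s} gives \eqref{eq:id1}. Since $R_V=R_U+E+E^\T+P$, we have
\[
-d=2\langle R_U,E\rangle+\tfrac12\|E+E^\T\|_F^2+\langle R_V,P\rangle-\tfrac12\|P\|_F^2 .
\]
By \eqref{eq:s}, $\langle R_U,E\rangle=-s-\|E\|_F^2-\lambda\|D\|_F^2$. Also $2K=E^\T-E$, so $\frac12\|E+E^\T\|_F^2=2\|E\|_F^2-2\|K\|_F^2$. The terms in $\|E\|_F^2$ cancel, and \eqref{eq:id2} follows.

The decomposition into symmetric and skew-symmetric parts
\begin{equation}\label{eq:parts}
UV^\T-X=(R_S-\tfrac14P)+K
\end{equation}
gives
\[
g_\lambda(U,V)-f(S)=\tfrac12\|K\|_F^2+\tfrac\lambda2\|D\|_F^2-\tfrac14\langle R_S,P\rangle+\tfrac1{32}\|P\|_F^2 .
\]
By \eqref{eq:id2}, this equals $\frac14(d-2s)+\frac14\langle R_V-R_S,P\rangle-\frac3{32}\|P\|_F^2$. Substituting $R_V-R_S=\frac12(E+E^\T)+\frac34P$ proves \eqref{eq:id3}.
\end{proof}

The only term of \eqref{eq:id2} that can be negative involves the residual $R_V$. To decrease $f$, the penalty thus has to dominate the residual, which may be far smaller than the data.

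\begin{defi}[safe step]\label{def:safe}
A step is \emph{safe} if $\|D\|_U\le\lambda$ and $\langle R_V,DD^\T\rangle\le\lambda\|D\|_F^2$.
\end{defi}

\begin{lem}\label{lem:safe}
Every step with $\lambda\ge\|R_U\|_F$ is safe. Every safe step satisfies
\begin{gather}
d\ \ge\ 2s+2\|K\|_F^2+\lambda\|D\|_F^2,\label{eq:descent}\\
\phi_\lambda(U)\ \le\ \tfrac12\big(1+\|U\|_2^2/\lambda\big)\,d,\label{eq:phi-d}\\
0\ \le\ g_\lambda(U,V)-f(S)\ \le\ \tfrac58\,d .\label{eq:mid}
\end{gather}
\end{lem}

\begin{proof}
Suppose $\rho:=\|R_U\|_F\le\lambda$. By \eqref{eq:s}, $\|D\|_U^2\le-\langle R_U,E\rangle\le\rho\|D\|_U$, so $\|D\|_U\le\lambda$. With $y=\|R_U+2E\|_F$, inequality \eqref{eq:s} can also be written as $y^2+4\lambda\|D\|_F^2\le\rho^2$. Since $R_V-P$ is the symmetric part of $R_U+2E$,
\[
\|R_V\|_F\le y+\|D\|_F^2\le y+(\rho-y)\frac{\rho+y}{4\lambda}\le\rho\le\lambda .
\]
Hence the step is safe.

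Now take any safe step. Inequality \eqref{eq:descent} follows from \eqref{eq:id2}. Inequality \eqref{eq:phi-d} follows from \eqref{eq:id1}, \eqref{eq:descent} and $\|D\|_U^2\le(\|U\|_2^2+\lambda)\|D\|_F^2$. The condition $\|D\|_U\le\lambda$ implies $\|E\|_F\le\lambda$ and $\|D\|_F^2\le\lambda$. So both $|\langle E,P\rangle|$ and $\|P\|_F^2$ are at most $\lambda\|D\|_F^2\le d-2s$. Then \eqref{eq:id3} gives \eqref{eq:mid}.
\end{proof}

A small penalty makes $\phi_\lambda$ large, but \eqref{eq:phi-d} guarantees that $f$ gains only a small part of it. The next theorem shows that logarithmically many further steps collect a fixed fraction.

\begin{thm}\label{thm:doubling}
Suppose that steps $j,\dots,m$ of \eqref{eq:step} are safe, that $\lambda_{k+1}\le2\lambda_k$ for $j\le k<m$, and that $\lambda_m\ge\|U_m\|_2^2$. Then
\begin{equation}\label{eq:doubling}
f_{m+1}\ \le\ \tfrac23F_j+\tfrac13f_j\ =\ f_j-\tfrac23\,\phi_{\lambda_j}(U_j).
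\end{equation}
\end{thm}

\begin{proof}
The point $U_k$ is feasible in the subproblem that defines $U_{k+2}$. By the symmetry of $g_\lambda$ and by \eqref{eq:descent},
\[
F_{k+1}\le g_{\lambda_{k+1}}(U_{k+1},U_k)=F_k+\frac{\lambda_{k+1}-\lambda_k}{2}\|D_k\|_F^2\le F_k+\tfrac12(f_k-f_{k+1}).
\]
Thus $F_k+\frac12f_k$ is nonincreasing for $j\le k\le m$. At the last step, \eqref{eq:phi-d} gives $f_m-F_m\le f_m-f_{m+1}$, that is, $f_{m+1}\le F_m$. Since also $f_{m+1}\le f_m$, we obtain $\frac32f_{m+1}\le F_m+\frac12f_m\le F_j+\frac12f_j$.
\end{proof}

In words, raising the penalty increases the split objective, and the simultaneous decrease of $f$ pays for the increase. By Lemma~\ref{lem:safe} and induction, the safety hypothesis holds whenever all the penalties are at least $\|R_{U_j}\|_F$.

\section{A Fast Penalty Schedule}

\subsection{Regular Minimizers}

A linear rate requires a nondegeneracy condition. We use the proximal Polyak--{\L}ojasiewicz inequality of \cite{karimi}, measured in the norm of the least squares subproblem.

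\begin{defi}[regular minimizer]\label{def:regular}
Let $\ell>0$, $\Lambda\ge2\ell$ and $0<\gamma\le1$. A local minimizer $U^\star$ of \eqref{eq:snmf} with value $f^\star$ is \emph{$(\ell,\Lambda,\gamma)$-regular} if $\sigma_1(R_{U^\star})<\ell$, $\|U^\star\|_2^2<\Lambda$, and
\begin{equation}\label{eq:pl}
\phi_\ell(U)\ge\gamma\,(f(U)-f^\star)\quad\text{for all }U\ge0\text{ near }U^\star .
\end{equation}
We write $\kappa=\Lambda/\ell$ and $e_k=f_k-f^\star$.
\end{defi}

Every local minimizer with KL exponent $1/2$ is regular for some parameters (Remark~\ref{rem:kl}). We now show that $\gamma$ need not deteriorate as $\kappa$ grows. If $U^\star$ has no zero entry, set $\alpha=1$. Otherwise let $\alpha$ be the largest number in $[0,1]$ such that
\begin{equation}\label{eq:alpha}
\tfrac12\|YU^{\star\T}+U^\star Y^\T\|_F^2\ge\alpha\|YU^{\star\T}\|_F^2
\end{equation}
for all $Y$ that are nonnegative on the zero entries of $U^\star$. In this second case, and for full column rank, $\alpha>0$ expresses infinitesimal rigidity of the factorization; see \cite{krone}.

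\begin{prop}\label{prop:regular}
Let $U^\star$ be a critical point of \eqref{eq:snmf} of rank $r$. Put $\ell=\sigma_r(U^{\star\T}U^\star)$ and $\Lambda=2\|U^\star\|_2^2$. If
\[
\beta:=\alpha-\|R_{U^\star}\|_2/\ell>0,
\]
then $U^\star$ is an $(\ell,\Lambda,\beta/48)$-regular local minimizer. Moreover, $\alpha$ is unchanged by positive rescaling of the columns of $U^\star$, and $\alpha=1$ if these columns are orthogonal.
\end{prop}

\begin{proof}
For a positive diagonal $C$, the substitution $(U^\star,Y)\mapsto(U^\star C,YC^{-1})$ preserves \eqref{eq:alpha} and its sign constraints. This proves the invariance. Next, for any $Y$ and $Z$,
\begin{equation}\label{eq:trace}
\tfrac12\|YZ^\T+ZY^\T\|_F^2=\|YZ^\T\|_F^2+\operatorname{trace}\big((Z^\T Y)^2\big).
\end{equation}
Orthogonal nonnegative columns have disjoint supports. In that case $U^{\star\T}Y$ is nonnegative off the diagonal for every admissible $Y$. The trace in \eqref{eq:trace} is then nonnegative, so $\alpha=1$.

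Let $U\ge0$ be close to $U^\star$. If $U^\star$ has a zero entry, take $Z=U^\star$. Otherwise take the Procrustes alignment, as in \cite{tu}: $Z=U^\star Q$, where the orthogonal matrix $Q$ minimizes $\|U-U^\star Q\|_F$. Then $Z$ is close to $U^\star$ and hence positive, $Z^\T U$ is symmetric, and $R_{U^\star}Z=0$ by criticality. In both cases put $Y=U-Z$ and
\[
c_1=2\langle R_{U^\star}Z,Y\rangle,\qquad c_2=\tfrac12\|YZ^\T+ZY^\T\|_F^2+\langle R_{U^\star},YY^\T\rangle .
\]
Criticality gives $c_1\ge0$. Since $\ell\|Y\|_F^2\le\|YZ^\T\|_F^2$, we have $c_2\ge\beta\|YZ^\T\|_F^2$, by \eqref{eq:alpha} in the first case and by \eqref{eq:trace} in the second. Expanding the quartic $t\mapsto f(Z+tY)$ and its derivative, and evaluating at $t=1$, yields
\[
e:=f(U)-f^\star=c_1+c_2+O(\|Y\|_F^3),\qquad 2\langle R_UU,Y\rangle=c_1+2c_2+O(\|Y\|_F^3).
\]
For $U$ close enough to $U^\star$ and $\lambda=\ell$, it follows that
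\[
e\ge\tfrac\beta2\|YZ^\T\|_F^2,\qquad\langle R_UU,Y\rangle\ge\tfrac12e,\qquad\|Y\|_U^2\le3\|YZ^\T\|_F^2\le6e/\beta .
\]
In particular, $U^\star$ is a local minimizer. For $t=\beta/12$ the point $U-tY$ is nonnegative, so \eqref{eq:phi} gives $\phi_\ell(U)\ge te/2-3t^2e/\beta=\beta e/48$.
\end{proof}

For example, the planted factors in the noise-free synthetic experiments of \cite{li} are positive, so they are regular with $\gamma=1/48$.

\subsection{SymANLS with Cyclic Doubling}

Each cycle of Algorithm~\ref{alg} has $2N+1$ steps. The first $N+1$ use the small penalty $\ell$ and drive the split objective down. The other $N$ double the penalty and pass the gain on to $f$. The only product with $X$ that the safety test adds is $XU_{k+1}$, which the next step needs anyway.

\begin{algorithm}[htb]
\caption{SymANLS with cyclic doubling}\label{alg}
{\bf Initialization:} $U_0\ge0$, $\ell>0$, $\Lambda\ge2\ell$, and $N=\lceil\log_2(\Lambda/\ell)\rceil$.
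\begin{algorithmic}[1]
\FOR{$k=0,1,2,\dots$}
\STATE Set $j=k\bmod(2N+1)$ and $\lambda_k=2^{\max\{j-N,\,0\}}\,\ell$.
\STATE Compute $U_{k+1}=\Phi_{\lambda_k}(U_k)$.
\STATE If this step is not safe, set $\lambda_k=\|R_{U_k}\|_F$ and recompute $U_{k+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Results}

\begin{thm}\label{thm:main}
\emph{(a)} For every initialization, the iterates of Algorithm~\ref{alg} converge to a critical point of \eqref{eq:snmf}.

Now let $U^\star$ be $(\ell,\Lambda,\gamma)$-regular.

\emph{(b)} If $U_0\ge0$ is close enough to $U^\star$, then line 4 never changes a step, and each cycle multiplies $e_k$ by at most
\[
1-\frac{2\gamma N}{3\gamma N+6},\qquad N=\lceil\log_2\kappa\rceil .
\]
Consequently, for $0<\varepsilon<1$, we have $e_k\le\varepsilon e_0$ whenever
\[
k\ \ge\ \Big(\frac9\gamma+\frac{9N}2\Big)\log\frac1\varepsilon+3N .
\]

\emph{(c)} Fix $\lambda\ge\ell$ and run \eqref{eq:step} with $\lambda_k\equiv\lambda$. If $U_0\ge0$ is close enough to $U^\star$, then $e_k$ is at least halved every
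\[
\Big\lceil\frac\Lambda\lambda+\frac{6\lambda}{\gamma\ell}\Big\rceil+1
\]
steps. For $\lambda=\max\{\ell,\sqrt{\gamma\ell\Lambda}\}$, this number is $O(1/\gamma+\sqrt{\kappa/\gamma})$.

In (b) and (c), the iterates converge linearly to a local minimizer with value $f^\star$.
\end{thm}

The proof is given in Section~\ref{sec:proof}. If the limit in (a) is $(\ell,\Lambda,\gamma)$-regular, then (b) applies from some cycle onward.

\begin{remark}
Algorithm~\ref{alg} does not use $\gamma$, and it needs only crude values of $\ell$ and $\Lambda$. Indeed, $\phi_\ell$ does not decrease when $\ell$ is lowered. Regularity therefore persists, with the same $\gamma$, for every larger $\Lambda$ and every smaller positive $\ell>\sigma_1(R_{U^\star})$. A poor estimate of this kind costs only its logarithm. The penalty may also be changed once per iteration, as in \cite{li}: the proof of (b) gives the same contraction per cycle when every penalty is used twice.
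\end{remark}

\section{Lower Bounds for All Schedules}

We now show that both rates in Theorem~\ref{thm:main} are optimal. As in the lower bounds for gradient methods, the dimension of the instance grows with the number of steps.

\begin{thm}\label{thm:lower}
Let $L\ge2$, $0<\beta\le\frac12$ and $k\ge1$. For $r=8k+2$ and $n=r+1$, there is a positive diagonal matrix $X$ with a global minimizer $U^\star$ that is regular with $\kappa=2L$ and $\gamma=\beta/48$, and that has the following property. Every neighborhood of $U^\star$ contains a point $U_0\ge0$ with $e_0>0$ such that, for all positive $\lambda_0,\dots,\lambda_{k-1}$, the iteration \eqref{eq:step} satisfies
\[
e_k\ \ge\ \tfrac1{12}\exp(-20k/T)\,e_0
\]
with
\begin{itemize}
\item[(a)] $T=\max\{1/\beta,\ \log L\}$, without any restriction on the penalties;
\item[(b)] $T=\sqrt{L/\beta}$, if $\max_j\lambda_j\le2\min_j\lambda_j$, or if the penalties are generated by \eqref{eq:adaptive} from any positive initial value;
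\item[(c)] $T=L/\beta$, if all the penalties satisfy \eqref{eq:cert}.
\end{itemize}
\end{thm}

\begin{proof}
Put $p=8k$, $h=(\log L)/p$ and $x_i=\exp(ih)$ for $0\le i\le p$. Let
\[
X=\operatorname{diag}(x_0,\dots,x_p,\ 1,\ 1-\beta).
\]
Consider block diagonal factors $U=\operatorname{diag}(u_0,\dots,u_p)\oplus w$, where $u_i>0$ and $w\in\R^2$ is a nonnegative column. The choice $u_i=\sqrt{x_i}$, $w=(1,0)^\T$ gives a best rank-$r$ approximation of $X$, hence a global minimizer $U^\star$. Its columns are orthogonal, so it is $(1,2L,\beta/48)$-regular by Proposition~\ref{prop:regular}.

For factors of this form, the unconstrained minimizer $(X+\lambda I)U(U^\T U+\lambda I)^{-1}$ of $g_\lambda(U,\cdot)$ is nonnegative and has the same form. Thus each $u_i$ evolves by \eqref{eq:scalar}, and $w$ is mapped to a positive multiple of $((1+\lambda)w_1,(1-\beta+\lambda)w_2)^\T$. The error is $\sum_{i=0}^p\epsilon_i+\epsilon_w$, where
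\[
\epsilon_i=\tfrac12(u_i^2-x_i)^2,\qquad\epsilon_w=\tfrac12(\|w\|_2^2-1)^2+\beta w_2^2 .
\]
For a small $\xi>0$, choose $U_0$ with $\|w\|_2=1$ and
\[
\epsilon_0=\dots=\epsilon_{p-1}=\xi/p,\qquad\epsilon_p=\epsilon_w=\xi .
\]
Then $e_0=3\xi$, and $U_0\to U^\star$ as $\xi\to0$. We take $\xi$ so small that initially
\begin{equation}\label{eq:tau}
|\log(u_i/\sqrt{x_i})|\le\tau:=\min\{h,1/6\}\quad\text{for all }i .
\end{equation}
Superscripts will count steps.

\emph{The column $w$.} Let $\theta$ be the angle between $w$ and $(1,0)^\T$. A step multiplies $\tan\theta$ by $1-\beta/(1+\lambda)$. Since $\cos\theta$ increases, it multiplies $\sin\theta$ by at least that factor. With $b=\beta\sin^2\theta\le1$, minimizing $\epsilon_w$ over $\|w\|_2$ gives $\epsilon_w\ge b-b^2/2\ge b/2$. Initially $b=\xi$. As $1-z\ge\exp(-2z)$ on $[0,\frac12]$,
\begin{equation}\label{eq:w}
\epsilon_w^{(k)}\ge\frac\xi2\prod_{j<k}\Big(1-\frac\beta{1+\lambda_j}\Big)^2\ge\frac\xi2\exp\Big(-\frac{4\beta k}{1+\min_j\lambda_j}\Big).
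\end{equation}
This proves the bound with $T=1/\beta$. Under \eqref{eq:cert} we have $1+\lambda_j\ge L/2$, which proves (c).

\emph{The scalar columns.} Put $t_i=(u_i-\sqrt{x_i})/(u_i+\sqrt{x_i})=\tanh\big(\frac12\log(u_i/\sqrt{x_i})\big)$. By \eqref{eq:scalar}, $|t_i|$ never increases, so \eqref{eq:tau} holds at all steps. We have $\epsilon_i=\frac12t_i^2(u_i+\sqrt{x_i})^4$. By \eqref{eq:tau}, the last factor never falls below $\exp(-4\tau)\ge\frac12$ times its initial value. Hence
\begin{equation}\label{eq:u}
\epsilon_i^{(k)}\ge\frac12\,\epsilon_i^{(0)}\prod_{j<k}\Big(\frac{1-z_{ij}}{1+z_{ij}}\Big)^2,\qquad z_{ij}=\frac{\lambda_j}{u_i^{(j)}\sqrt{x_i}} .
\end{equation}

\emph{Proof of (a).} The function $\omega(y)=\log\coth(y/2)=2\sum_{m\text{ odd}}\exp(-my)/m$ is decreasing on $(0,\infty)$ and has integral $\pi^2/4$. The $j$-th factor in \eqref{eq:u} equals $\exp(-2\omega(|\log z_{ij}|))$. By \eqref{eq:tau}, $|\log z_{ij}|\ge|\log\lambda_j-ih|-h$.

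Let $\mathcal I$ be the set of indices $i<p$ with $|\log\lambda_j-ih|\ge2h$ for all $j<k$. Each $j$ excludes at most four indices, so $|\mathcal I|\ge p-4k=p/2$. For fixed $j$, the points $ih$ with $i\in\mathcal I$ on either side of $\log\lambda_j$ lie at distances at least $2h,3h,\dots$ from it. Therefore
\[
\sum_{i\in\mathcal I}\omega(|\log z_{ij}|)\le2\sum_{m\ge1}\omega(mh)\le\frac{\pi^2}{2h}.
\]
The average of $\sum_{j<k}\omega(|\log z_{ij}|)$ over $i\in\mathcal I$ is thus at most $\pi^2k/(hp)=\pi^2k/\log L$. By \eqref{eq:u} and Jensen's inequality,
\[
e_k\ge\sum_{i\in\mathcal I}\epsilon_i^{(k)}\ge\frac{\xi|\mathcal I|}{2p}\exp\Big(-\frac{2\pi^2k}{\log L}\Big)\ge\frac{e_0}{12}\exp\Big(-\frac{20k}{\log L}\Big).
\]

\emph{Proof of (b).} Suppose first that $\max_j\lambda_j\le2\min_j\lambda_j$. If $\min_j\lambda_j\ge\frac14\sqrt{L\beta}$, then \eqref{eq:w} gives $e_k\ge\frac\xi2\exp(-16k\sqrt{\beta/L})$. Otherwise every $\lambda_j$ is at most $\frac12\sqrt{L\beta}$, so $z_{pj}\le\sqrt{\beta/L}\le\frac12$. Since $(1-z)/(1+z)\ge\exp(-3z)$ on $[0,\frac12]$, inequality \eqref{eq:u} with $i=p$ gives $e_k\ge\frac\xi2\exp(-6k\sqrt{\beta/L})$.

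It remains to treat \eqref{eq:adaptive}. By \eqref{eq:s}, $\|\Phi_\lambda(U)-U\|_F\le\|R_UU\|_F/\sigma_r(U^\T U)$ for every $\lambda$, and here $R_{U^\star}U^\star=0$. So $U_0,\dots,U_k$ tend to $U^\star$ as $\xi\to0$, uniformly over all schedules. For small $\xi$, every multiplier in \eqref{eq:adaptive} up to step $k$ then lies in $[1,2^{1/k}]$, and the preceding case applies.
\end{proof}

\begin{remark}
The columns of all iterates in this proof have disjoint supports. The updates of SymHALS and A-SymHALS \cite[Algorithms 2 and 3]{li} then coincide with \eqref{eq:step}, so Theorem~\ref{thm:lower} holds for those algorithms too. Also, \eqref{eq:w} shows that the error stays bounded away from zero if $\sum_j1/\lambda_j<\infty$. A geometric schedule must therefore be stopped or reset.
\end{remark}

\begin{remark}\label{rem:average}
The term $\log\kappa$ is the cost of remaining within alternating minimization. Suppose that one leaves the scheme \eqref{eq:step} and replaces both factors by their midpoint after each step with penalty $\ell$. Near a regular minimizer, \eqref{eq:mid} and \eqref{eq:pl} give $f(S)-f^\star\le(1-\gamma)(f(U)-f^\star)$. This is a counterpart, under nonnegativity constraints, of the rates in \cite{tong,precgd}. When $1/\gamma\ge\log\kappa$, Theorem~\ref{thm:main}(b) attains the same order by changing only the penalty.
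\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Theorem~\ref{thm:doubling} and \eqref{eq:pl} alone give $O(\gamma^{-1}\log\kappa)$ steps per digit. To turn this product into a sum, we show that the gains of successive steps with penalty $\ell$ accumulate. During these steps the iterates may oscillate while $f$ hardly moves, so we apply \eqref{eq:pl} at their midpoints.

\subsection{Supporting Results}

\begin{lem}\label{lem:midpoint}
If steps $k$ and $k+1$ are safe and use the same penalty $\lambda$, then $F_{k+1}\le F_k$ and
\[
\phi_\lambda(S_k)\le\tfrac14d_k+\tfrac18d_{k+1}+\tfrac98(F_k-F_{k+1}).
\]
\end{lem}

\begin{proof}
Write $U,V,W$ for $U_k,U_{k+1},U_{k+2}$. We drop the subscript $k$ and mark the quantities of step $k+1$ by primes. The matrix $A'$ is the gradient at $W$ of the quadratic $g_\lambda(\cdot,V)$. Hence
\begin{equation}\label{eq:FF}
F-F'=b+\tfrac12\|U-W\|_V^2,\qquad b:=\langle A',U-W\rangle\ge0,
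\end{equation}
where the sign comes from \eqref{eq:vi}.

The two partial gradients of $g_\lambda$ at $(U,V)$ are $A'+(U-W)(V^\T V+\lambda I)$ and $A$. Their sum is also $(UV^\T-X)V+(VU^\T-X)U$, which by \eqref{eq:parts} equals $2R_SS-\frac12DD^\T S+KD$. Therefore
\begin{equation}\label{eq:grad}
2R_SS=(A+A')+(U-W)(V^\T V+\lambda I)+\big(\tfrac12DD^\T S-KD\big).
\end{equation}
Let $S+Y\ge0$. We pair each of the three terms with $-Y$. By \eqref{eq:vi} for the two steps,
\[
-\langle A+A',Y\rangle\le\langle A,S-V\rangle+\langle A',S-W\rangle=\tfrac12(s+s'+b).
\]
Since $V=S+D/2$ and $\|D\|_F\le\sqrt\lambda$, we have $\|Y\|_V\le\|Y\|_S+\frac12\|YD^\T\|_F\le\frac32\|Y\|_S$. So the second term contributes at most $\frac32\|U-W\|_V\|Y\|_S$. By the Cauchy--Schwarz inequality and \eqref{eq:descent}, the third contributes at most
\[
\tfrac12\sqrt\lambda\,\|D\|_F\|YS^\T\|_F+\|K\|_F\sqrt\lambda\,\|Y\|_F
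\le\big(\tfrac\lambda4\|D\|_F^2+\|K\|_F^2\big)^{1/2}\|Y\|_S\le\sqrt{d/2}\ \|Y\|_S .
\]
Inserting these bounds into \eqref{eq:phi} and maximizing over the number $\|Y\|_S$ gives
\begin{align*}
\phi_\lambda(S)&\le\tfrac14(s+s'+b)+\tfrac18\Big(\tfrac32\|U-W\|_V+\sqrt{d/2}\Big)^2\\
&\le\tfrac14(s+s'+b)+\tfrac9{16}\|U-W\|_V^2+\tfrac18d .
\end{align*}
Finally, $s\le d/2$ and $s'\le d'/2$ by \eqref{eq:descent}, and \eqref{eq:FF} bounds the terms in $b$ and $U-W$ by $\frac98(F-F')$.
\end{proof}

\begin{lem}\label{lem:sum}
Suppose that steps $0,\dots,m$ are safe and use the same penalty $\lambda\ge\ell$. If the inequality \eqref{eq:pl} holds at $S_0,\dots,S_{m-1}$, then
\[
\frac{\gamma\ell}{\lambda}\sum_{k=0}^{m-1}(F_k-f^\star)\le(f_0-f_{m+1})+\tfrac98(f_0-F_m).
\]
\end{lem}

\begin{proof}
If $Y$ attains the maximum in \eqref{eq:phi} for the penalty $\ell$, then $(\ell/\lambda)Y$ is feasible and shows that $\phi_\lambda\ge(\ell/\lambda)\phi_\ell$. Since $\gamma\ell/\lambda\le1$, it follows from \eqref{eq:mid}, \eqref{eq:pl} and Lemma~\ref{lem:midpoint} that
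\[
\frac{\gamma\ell}{\lambda}(F_k-f^\star)\le\phi_\lambda(S_k)+\tfrac58d_k\le\tfrac78d_k+\tfrac18d_{k+1}+\tfrac98(F_k-F_{k+1}).
\]
Sum over $k<m$, and use $d_k\ge0$ and $F_0\le f_0$.
\end{proof}

For part (a) we use the following case of \cite[Theorem 2.9]{abs}.

\begin{lem}[Attouch, Bolte and Svaiter]\label{lem:abs}
Let $H$ be proper, lower semicontinuous, semialgebraic, and continuous on its closed domain. Let $\{z_k\}$ be a bounded sequence in that domain. Suppose that, for some $c,C>0$ and all $k$,
\[
H(z_{k+1})+c\|z_{k+1}-z_k\|^2\le H(z_k),\qquad\operatorname{dist}(0,\partial H(z_{k+1}))\le C\|z_{k+1}-z_k\| .
\]
Then $\{z_k\}$ converges to a critical point of $H$.
\end{lem}

\subsection{Formal Proof of Theorem~\ref{thm:main}}

\begin{proof}
\emph{Global convergence.} By Lemma~\ref{lem:safe}, line 4 can only raise the penalty, and the recomputed step is safe. So all steps taken are safe, and \eqref{eq:descent} gives $f_{k+1}+\ell\|D_k\|_F^2\le f_k$. In particular $\|R_{U_k}\|_F\le\|R_{U_0}\|_F$, so the iterates and the penalties are bounded. Let $H$ be the sum of $f$ and the indicator function of $\{U\ge0\}$. By \eqref{eq:vi}, $\partial H(U_{k+1})$ contains
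\begin{equation}\label{eq:subgrad}
\nabla f(U_{k+1})-2A_k=\nabla f(U_{k+1})-\nabla f(U_k)-2D_k(U_k^\T U_k+\lambda_kI).
\end{equation}
Its norm is at most a constant times $\|D_k\|_F$. Lemma~\ref{lem:abs} proves (a).

For (b) and (c), let $\mathcal B$ be the nonnegative part of a ball around $U^\star$ on which \eqref{eq:pl} holds and
\[
f(U)\ge f^\star,\qquad\|U\|_2^2\le\Lambda,\qquad\sigma_1(R_U)\le\ell .
\]
We first prove contraction over one block of steps, assuming that the steps of the block are safe with their scheduled penalties and that its iterates lie in $\mathcal B$. The midpoints then lie in $\mathcal B$ as well. We verify the assumption at the end.

\emph{One cycle.} Put $a=f_0-F_N$ and $\Delta=f_0-f_{2N+1}$. Steps $0,\dots,N$ use the penalty $\ell$, so $F_0\ge\dots\ge F_N$. Lemma~\ref{lem:sum} with $m=N$ gives
\[
\gamma N(e_0-a)=\gamma N(F_N-f^\star)\le\Delta+\tfrac98a .
\]
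Since $2^N\ell\ge\Lambda$, Theorem~\ref{thm:doubling} applies to steps $N,\dots,2N$. It gives $f_{2N+1}\le\frac23F_N+\frac13f_N\le f_0-\frac23a$, that is, $a\le\frac32\Delta$. Hence
\[
\gamma Ne_0\le\Big(1+\tfrac32\gamma N+\tfrac{27}{16}\Big)\Delta\le\frac{3\gamma N+6}{2}\,\Delta .
\]
This is the contraction stated in (b).

\emph{One block with a constant penalty.} Let $m=\lceil\Lambda/\lambda+6\lambda/(\gamma\ell)\rceil$ and consider steps $0,\dots,m$. We have $f_{m+1}\ge f^\star$, and $F_m\ge f(S_m)\ge f^\star$ by \eqref{eq:mid}. Sum the identity $e_k=\phi_\lambda(U_k)+(F_k-f^\star)$ over $k<m$. By \eqref{eq:phi-d}, Lemma~\ref{lem:sum} and the monotonicity of $e_k$,
\[
m\,e_{m+1}\le\sum_{k=0}^{m-1}e_k\le\Big(\frac12+\frac\Lambda{2\lambda}+\frac{17\lambda}{8\gamma\ell}\Big)e_0\le\Big(\frac\Lambda{2\lambda}+\frac{3\lambda}{\gamma\ell}\Big)e_0\le\frac m2\,e_0 .
\]
This is the contraction stated in (c).

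\emph{The iterates remain close to $U^\star$.} In either case, let $M$ be the length of a block and $q<1$ its contraction factor. The map $\Phi_\lambda$ is continuous, because it minimizes a strongly convex quadratic with continuously varying coefficients over a fixed closed convex set. It fixes $U^\star$ by criticality. Only finitely many penalties are scheduled, and all are at least $\ell$. So there is a radius $\rho>0$, smaller than that of $\mathcal B$, such that every scheduled step from a point $U\ge0$ with $\|U-U^\star\|_F\le\rho$ ends in $\mathcal B$ and satisfies $\|D\|_U\le\lambda$. Such a step is safe, since $\sigma_1(R_V)\le\ell\le\lambda$.

Suppose that $U_0,\dots,U_k$ lie within distance $\rho$ of $U^\star$. Then the contraction applies to every completed block, so $e_j\le q^{\lfloor j/M\rfloor}e_0$ for $j\le k$. Also $\ell\|D_j\|_F^2\le d_j\le e_j$ for $j\le k$. Therefore
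\[
\|U_{k+1}-U^\star\|_F\le\|U_0-U^\star\|_F+\frac{M}{1-\sqrt q}\sqrt{\frac{e_0}\ell}.
\]
The right-hand side does not depend on $k$ and is at most $\rho$ when $U_0$ is close enough to $U^\star$. By induction, the assumption holds for all blocks. The step lengths decay geometrically, so the iterates converge linearly. Their limit has value $f^\star$ and lies within distance $\rho$ of $U^\star$, so it is a local minimizer. The step count in (b) follows from $q\le\exp(q-1)$ and $M=2N+1\le3N$.
\end{proof}

\begin{remark}\label{rem:kl}
Suppose that $H$ has KL exponent $1/2$ at a local minimizer $U^\star$, and fix any $\ell>0$. For $U\ge0$ near $U^\star$ and $V=\Phi_\ell(U)$, the KL inequality and \eqref{eq:subgrad} give $f(V)-f^\star=O(\|D\|_F^2)$. By \eqref{eq:id2}, $d=2s+O(\|D\|_F^2)$. Adding the two and using \eqref{eq:id1} gives $f(U)-f^\star=O(\phi_\ell(U))$. Thus \eqref{eq:pl} holds for some $\gamma>0$.
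\end{remark}

\section{Conclusion}

The penalty in split symmetric NMF was introduced to make the two factors agree, but it also determines how the cost of the method depends on the conditioning. Near a regular minimizer, the best constant penalty needs $\Theta(1/\gamma+\sqrt{\kappa/\gamma})$ steps per digit in the worst case. Cyclic doubling needs $O(1/\gamma+\log\kappa)$, and no schedule does better.

These rates are local, with a neighborhood that depends on the instance, and the upper bounds assume exact least squares solves. We have not tested the schedule numerically. It remains open whether the column-wise method SymHALS, which obeys the same lower bounds, admits a matching schedule.

\end{document}
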